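# A Short Proof of a Corrected Convergence Rate for the Screened Wavelet-based Weighted LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao, Chen and Ogden (2015) state an $L^2$ rate for the weighted LASSO estimator of a functional slope after screening in the wavelet domain. We show that the statement is false as printed: its four assumptions allow the estimator to be inconsistent while the claimed bound tends to zero. Under the same assumptions, a single projection inequality gives a correct bound with an explicit bias term. The printed rate follows when the threshold defining the large coefficients, which the original statement leaves free, is sufficiently small. It also follows whenever the two unjustified estimates in the original proof are valid. The argument needs neither a nonlinear approximation theorem nor a moment calculation for the screening error.

**Keywords:** functional linear model, adaptive LASSO, screening, omitted-variable bias, wavelets

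## 1 Introduction

Consider the regression of a scalar response on a curve,

$$y_i=\alpha+\int_0^1X_i(t)\eta(t)\,dt+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The errors are independent of the curves and are i.i.d. with mean zero and variance $\sigma^2$. Zhao, Ogden and Reiss (2012) estimated $\eta$ by running the LASSO on wavelet coefficients. Zhao, Chen and Ogden (2015), abbreviated ZCO, added penalty weights and a screening step that keeps $k_n$ of the $N_n$ coefficients. Their main result, Theorem 1, is modelled on Lee and Park (2012). It asserts that, under assumptions (a1)–(a4) below,

$$\|\hat\eta_n-\eta\|_{L^2}^2=O_p\!\left(\frac{k_n}{n\rho_n^2}\right)+o(k_n^{1-2/r})+o(N_n^{-2q}). \tag{2}$$

Here $\rho_n$ is the least eigenvalue of the retained Gram matrix, and $r$ and $q$ measure the sparsity and smoothness of $\eta$.

Our aim is a simpler proof, but the statement first needs a correction, because **(a1)–(a4) alone do not imply (2)**. We prove a bound that is valid under these assumptions, and we deduce (2) from it under either of two extra conditions. One restricts the threshold that separates large from small coefficients. The other consists of the two estimates that ZCO use without a valid justification, so every case in which their argument works is covered. We know of no other proof or earlier correction of their theorem.

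The simplification comes from treating all small coefficients, retained or discarded, as part of the error, and projecting that error onto the retained columns. The norm of the fitted error then appears on both sides of one inequality and cancels. This replaces ZCO's four-part decomposition and their moment calculation for the screening error. A termwise inequality replaces the nonlinear approximation theorem that they quote.

The individual devices are known. The comparison with a thresholded coefficient vector and the bound on the penalty are those of ZCO. Projection onto the column space is standard for least squares (Rigollet and Hütter, 2023). The same cancellation shows that penalized fitted values are Lipschitz in the response (Bellec and Tsybakov, 2016, Proposition 3). Splitting an $\ell_r$ sequence at a threshold is classical; see Negahban et al. (2012, Section 4.3). The closest general theory is that of van de Geer, Bühlmann and Zhou (2010), who treat the weighted LASSO with many small coefficients using restricted eigenvalues. We do not invoke any of these results.

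Section 2 defines the estimator. Section 3 states the corrected theorem and the counterexamples, and Section 4 discusses them. The proofs are in Appendix A.

## 2 Methods

### 2.1 Wavelets

Let $\psi_1,\psi_2,\dots$ be an orthonormal wavelet basis of $L^2[0,1]$, listed from coarse to fine, such as that of Cohen, Daubechies and Vial (1993). The $2^j$ wavelets at level $j$ are supported in intervals of length proportional to $2^{-j}$, with uniformly bounded overlap. Having $p$ vanishing moments means that they are orthogonal to polynomials of degree less than $p$.

Put $\beta_h=\langle\eta,\psi_h\rangle$. If $\eta$ lies in the Sobolev space $W^q[0,1]$ and $0<q<p$, then

$$\sum_{h>N}\beta_h^2=o(N^{-2q}). \tag{3}$$

This textbook fact (Mallat, 2009, Chapter 9) is also used by ZCO. We verify it at the end of the appendix for completeness.

### 2.2 Weighted LASSO after screening

Let $Z$ be the $n\times N_n$ matrix with entries $z_{ih}=\langle X_i,\psi_h\rangle$. As in ZCO, the intercept is dropped and the theory concerns the discretized model

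$$Y=Z\beta+\epsilon,\qquad \beta=(\beta_1,\dots,\beta_{N_n})^T. \tag{4}$$

Write $\|\cdot\|$ for the Euclidean norm. On $\mathbb R^n$, put $\langle v,w\rangle_n=v^Tw/n$ and $\|v\|_n^2=\langle v,v\rangle_n$.

The weights are $\hat\theta_h=|n^{-1}\sum_i z_{ih}|$, and screening keeps a set $K_n$ of $k_n$ indices with the largest weights. The estimator is $\hat\eta_n=\sum_h\hat\beta_h\psi_h$, where

$$\hat\beta\in\arg\min_{\operatorname{supp}(b)\subseteq K_n}\left\{\|Y-Zb\|_n^2+\sum_{h\in K_n}\frac{\lambda_n}{\hat\theta_h}|b_h|\right\}. \tag{5}$$

A coordinate with $\hat\theta_h=0$ is held at zero. The columns of $Z$ may be centred once the weights have been computed. All our results hold with or without this centring.

Let $Z_K$ consist of the retained columns, let $P$ be the orthogonal projection onto their span, and let $\rho_n$ be the least eigenvalue of $\Sigma=Z_K^TZ_K/n$. Throughout, $\rho_n>0$ and $\rho_n=O_p(1)$. Positivity is needed for (2) to have meaning, and the standardization in ZCO's proof gives $\rho_n\le1$.

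## 3 Asymptotic properties

### 3.1 Estimation error

Let $N_n\to\infty$. For a threshold $C_n>0$, set $H_n=\{h\le N_n:|\beta_h|\ge C_n\}$ and $S_n=|H_n|$. In our notation, ZCO assume the following.

- **(a1)** $H_n\subseteq K_n$, with probability tending to one.
- **(a2)** $\sum_{h\in H_n}n^{1/2}\lambda_n/\hat\theta_h=o_p(1)$.
- **(a3)** $\eta\in W^q[0,1]$, and the basis has $p>q>0$ vanishing moments.
- **(a4)** $\sum_{h\ge1}|\beta_h|^r<\infty$ for some $0<r<2$.

ZCO print (a2) with the population magnitudes $\theta_h$ and apply it to $\hat\theta_h$. For deterministic curves the two coincide. The appendix shows that the population version also suffices under their Gaussian model for the curves.

Let $\gamma\in\mathbb R^{N_n}$ collect the small coefficients, so that $\gamma_h=\beta_h\mathbf 1\{h\notin H_n\}$. Define

$$B_n=\|\gamma\|+\frac{2\|PZ\gamma\|_n}{\sqrt{\rho_n}},\qquad \kappa_n=\frac{\lambda_{\max}(Z^TZ/n)}{\rho_n}\ge1 .$$

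**Theorem 1.** *Under (a1)–(a4),*

$$\|\hat\eta_n-\eta\|_{L^2}^2\le O_p\!\left(\frac{k_n}{n\rho_n}\right)+o_p\!\left(\frac1{n\rho_n^2}\right)+3B_n^2+o(N_n^{-2q}). \tag{6}$$

*If $C_n\to0$, then $B_n^2\le\kappa_n\,o(C_n^{2-r})$. The rate (2) holds if (a1)–(a4) are supplemented by either of the following conditions:*

- **(b1)** *$C_n\to0$ and $\kappa_nC_n^{2-r}\le O_p\big(k_n/(n\rho_n^2)\big)+O(k_n^{1-2/r})$;*
- **(b2)** *$\|\gamma\|^2=o(k_n^{1-2/r})$ and $\|n^{-1}Z_K^TZ\gamma\|^2=O_p(k_n/n)$.*

The estimator without screening is the case $k_n=N_n$. Under (a1)–(a4), the theorem gives (2) in each of the following situations.

1. *Every nonzero coefficient in (4) belongs to $H_n$.* Then $\gamma=0$, and (b2) holds.

2. *$\kappa_n=O(1)$, $k_n\to\infty$ and $k_n=O(S_n)$.* Since $S_nC_n^r\le\sum_h|\beta_h|^r$, we have $C_n=O(k_n^{-1/r})$, and (b1) holds.

3. *$M_n=n^{-1}\sum_i\|X_i\|_{L^2}^2=O_p(1)$, $C_n\to0$ and $C_n^{2-r}=O(k_n^2/n)$.* Taking traces shows that both $\lambda_{\max}(Z^TZ/n)$ and $k_n\rho_n$ are at most $M_n$. Hence $\kappa_n\le M_n^2/(k_n\rho_n^2)$, and (b1) holds however ill-conditioned the design is.

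### 3.2 Failure of the unrestricted rate

Condition (b2) records the two gaps in the original proof. The labels (A.3), (A.4) and (A.7) below refer to ZCO's appendix.

First, (A.3) bounds $\|\gamma\|^2$ by $o(S_n^{1-2/r})$, but the conclusion uses $o(k_n^{1-2/r})$. This does not follow, because $S_n\le k_n$ and the exponent is negative.

Second, the expansion (A.4) requires the error vector to be $\epsilon+Z\gamma$. For standardized columns, the estimate (A.7) then amounts to the second half of (b2). Its derivation bounds $\|Z_K^T\xi\|^2$ by a constant times $\|\xi\|^2$, where $\xi$ is the screening error. However, the squared operator norm of $Z_K$ is at least $n$.

The next result shows that no other argument can close these gaps.

**Theorem 2.** *Take a continuously differentiable wavelet basis with $p\ge2$, normal errors, $q=r=1$ and $\eta=\sum_{h\ge1}2^{-h}\psi_h$. There are two sequences of deterministic designs with unit-variance columns and $k_n=N_n\to\infty$, with choices of $\lambda_n$ and $C_n\to0$, for which (a1)–(a4) hold and the right side of (2) is $o_p(1/k_n)$. Nevertheless:*

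*(i) in the first, the columns are uncorrelated and $k_n\|\hat\eta_n-\eta\|_{L^2}^2\to\infty$ in probability;*

*(ii) in the second, $S_n=k_n-1$ and $\Pr(\|\hat\eta_n-\eta\|_{L^2}^2\ge1/4)\to1$.*

*In both, the squared error is at least a fixed positive multiple of $B_n^2$ with probability tending to one.*

Screening discards nothing in these examples, so a sure screening property would not rescue (2). Part (i) shows that good conditioning alone is not enough. Part (ii) shows that replacing $o(k_n^{1-2/r})$ by $o(S_n^{1-2/r})$ is not enough either.

## 4 Discussion

Assumptions (a1) and (a2) protect only the coefficients above $C_n$. A smaller coefficient may be set to zero, and its signal is then absorbed by the other columns, where near-collinearity can magnify it. The term $B_n$ bounds this effect, and Theorem 2 shows that its order in (6) can be attained. Lowering $C_n$ controls the bias, at the price of making (a1) and (a2) more demanding.

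The projection also sharpens the noise term from $k_n/(n\rho_n^2)$ to $k_n/(n\rho_n)$. This matters for curves with $M_n=O_p(1)$, for which $\rho_n=O_p(1/k_n)$. The proof uses neither normality of the errors nor the form of the weights. It therefore applies to variance weights satisfying (a2), and to any screening rule that depends only on the curves and satisfies (a1).

## Appendix A Proof of Theorems

We omit the subscript $n$ on sequences.

### Proof of Theorem 1

Put $A=\big(\sum_{h\in H}\lambda^2/\hat\theta_h^2\big)^{1/2}$, which is $o_p(n^{-1/2})$ by (a2). By (a1) and (a2), we may work on the event that $H\subseteq K$ and $A<\infty$.

The vector $b=\beta-\gamma$ is admissible in (5) and has residual $e=\epsilon+Z\gamma$. Let $u=\hat\beta-b$. Since $b$ vanishes off $H$, its penalty exceeds that of $\hat\beta$ by at most $\sum_{h\in H}\lambda|u_h|/\hat\theta_h\le A\|u\|$. Since $u$ is supported on $K$, we have $PZu=Zu$ and $\sqrt\rho\,\|u\|\le\|Zu\|_n$. Comparing the criterion at $\hat\beta$ and $b$ therefore gives

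$$\|Zu\|_n^2\le2\langle e,Zu\rangle_n+A\|u\|\le\left(2\|Pe\|_n+\frac A{\sqrt\rho}\right)\|Zu\|_n .$$

Thus $\sqrt\rho\,\|u\|\le\|Zu\|_n\le2\|Pe\|_n+A/\sqrt\rho$, and

$$\|\hat\beta-\beta\|\le\|u\|+\|\gamma\|\le\frac{2\|P\epsilon\|_n}{\sqrt\rho}+\frac A\rho+B. \tag{7}$$

The projection $P$ has rank $k$ and depends only on the curves, so $E\|P\epsilon\|_n^2=\sigma^2k/n$ and $\|P\epsilon\|_n^2=O_p(k/n)$. Squaring (7) and adding (3) proves (6), by Parseval's identity.

By the definition of $\kappa$, we have $B\le3\sqrt\kappa\,\|\gamma\|$. Since $\beta_h^2\le C^{2-r}|\beta_h|^r$ whenever $|\beta_h|<C$,

$$B^2\le9\kappa\|\gamma\|^2\le9\kappa\,C^{2-r}\sum_{h:\,|\beta_h|<C}|\beta_h|^r. \tag{8}$$

By (a4) and dominated convergence, the last sum tends to zero as $C\to0$.

Finally, the first two terms of (6) are $O_p(k/(n\rho^2))$ because $\rho=O_p(1)$. Under (b1), the rate (2) now follows from (8). Under (b2), put $v=n^{-1}Z_K^TZ\gamma$. Then $\|PZ\gamma\|_n^2=v^T\Sigma^{-1}v\le\|v\|^2/\rho$, so $B\le\|\gamma\|+2\|v\|/\rho$, and (2) follows again. $\square$

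### Proof of Theorem 2

*Construction.* For large $n$, let $k=N$ be the largest power of two not exceeding $\frac15\log_2n$. Put $\delta=\beta_k=2^{-k}\ge n^{-1/5}$. Choose $e_1,\dots,e_k\in\mathbb R^n$ that are orthonormal for $\langle\cdot,\cdot\rangle_n$ and orthogonal to the constant vector $\mathbf 1$.

In case (i), take $S=\lfloor\frac14\log_2k\rfloor$ and $x_h=e_h$ for all $h$. In case (ii), take $S=k-1$ and $x_h=e_h$, except that

$$x_2=\sqrt{1-\delta^2}\,e_1+\delta e_2,\qquad x_k=(e_2+e_k)/\sqrt2 .$$

In both cases set $C=2^{-S}$ and $\lambda=n^{-2}$, and let the columns of $Z$ be

$$z_h=x_h+\theta_h\mathbf 1,\qquad \theta_h=\begin{cases}n^{-1},&h\le S,\\ n^{-3},&h>S.\end{cases}$$

The curves are $X_i=\sum_{h\le k}z_{ih}\psi_h$, so (1) with $\alpha=0$ coincides with (4). Each column has unit variance, and $\hat\theta_h=\theta_h$. Centring replaces $z_h$ by $x_h$ and leaves every estimate below valid.

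*The assumptions.* We have $H=\{1,\dots,S\}$ with $S<k$, which gives (a1). The sum in (a2) equals $S/\sqrt n$, which tends to zero. Since $\|\psi_h'\|_{L^2}=O(h)$, the series for $\eta$ converges in $W^1$, which gives (a3). Assumption (a4) is immediate.

In both cases $\rho\le\|z_1\|_n^2\le2$, and in case (i), $\rho\ge1$. In case (ii), write $\sum b_hx_h=\sum c_he_h$. Then

$$b_2=(c_2-c_k)/\delta,\qquad b_1=c_1-\sqrt{1-\delta^2}\,b_2,\qquad b_k=\sqrt2\,c_k,$$

and $b_h=c_h$ otherwise. Hence

$$\|b\|^2\le2\|c\|^2+3b_2^2\le8\|c\|^2/\delta^2\le8\|Zb\|_n^2/\delta^2,$$

so $\rho\ge\delta^2/8$. In both cases $k/(n\rho^2)\le64kn^{-1/5}=o(1/k)$. The right side of (2) is therefore $o_p(1/k)$.

*The estimator.* Let $R=Y-Z\hat\beta$. Comparison with the zero vector in (5) gives $\|R\|_n\le\|Y\|_n\le2+\|\epsilon\|_n=O_p(1)$. Optimality in coordinate $h$ gives

$$2|\langle z_h,R\rangle_n|\le\lambda/\theta_h,\qquad\text{with equality if }\hat\beta_h\ne0. \tag{9}$$

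For $h>S$, the right side equals $n$, while the left side is at most $4\|R\|_n$. So, with probability tending to one, $\hat\beta_h=0$ for every $h>S$. We work on this event.

In case (i), it follows that

$$\|\hat\eta-\eta\|_{L^2}^2\ge\|\gamma\|^2\ge4^{-S-1}\ge\tfrac14k^{-1/2},$$

as required.

In case (ii), (9) gives $\langle x_h,R\rangle_n=O_p(1/n)$ for $h=1,2$. Since $\delta e_2=x_2-\sqrt{1-\delta^2}\,x_1$, we obtain $\langle e_2,R\rangle_n=O_p(1/(n\delta))$. Expanding the residual also gives

$$\langle e_2,R\rangle_n=\delta(\beta_2-\hat\beta_2)+\delta/\sqrt2+\langle e_2,\epsilon\rangle_n .$$

The last term has mean zero and variance $\sigma^2/n$. Consequently

$$\hat\beta_2-\beta_2=\frac1{\sqrt2}+O_p\!\left(\frac1{\delta\sqrt n}+\frac1{n\delta^2}\right)=\frac1{\sqrt2}+o_p(1),$$

which proves (ii).

*Comparison with $B$.* The Gram matrix of the $x_h$ is the identity outside one block of trace 3. Hence $\lambda_{\max}(Z^TZ/n)\le3+k/n^2\le4$. By (8), $B^2\le36\|\gamma\|^2$ in case (i). In case (ii), $\|\gamma\|=\delta$ and $\kappa\le32/\delta^2$, so $B^2\le288$. The lower bounds above now give the last assertion. $\square$

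### Two supplementary verifications

*The standard estimate (3).* Write $q=m+s$, with $m$ an integer and $0\le s<1$, and put $f=\eta^{(m)}$. As $\ell\to0$,

$$\iint_{x,y\in[0,1],\ |x-y|\le\ell}|f(x)-f(y)|^2\,dx\,dy=o(\ell^{1+2s}).$$

For $s=0$, this follows from continuity of translation in $L^2$. For $s>0$, it follows from the integrability of $|f(x)-f(y)|^2/|x-y|^{1+2s}$, which is part of the definition of $W^q$.

Let a wavelet $\psi$ be supported in an interval $I$ of length $\ell$, and let $f_I$ be the mean of $f$ on $I$. Choose the polynomial $\pi$ with $\pi^{(m)}=f_I$ whose derivatives of order below $m$ match those of $\eta$ at the left end of $I$. It is orthogonal to $\psi$, because $m<p$. A function $g$ vanishing at that end satisfies $\|g\|_{L^2(I)}\le\ell\|g'\|_{L^2(I)}$. Applying this $m$ times gives

$$\langle\eta,\psi\rangle^2\le\|\eta-\pi\|_{L^2(I)}^2\le\ell^{2m}\|f-f_I\|_{L^2(I)}^2=\tfrac12\ell^{2m-1}\iint_{I\times I}|f(x)-f(y)|^2\,dx\,dy .$$

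By bounded overlap, the squared coefficients at level $j$ sum to $o(2^{-2jq})$. Summing over $j\ge\lfloor\log_2N\rfloor$ gives (3). $\square$

*The population form of (a2).* Suppose the curves are i.i.d. with $z_{ih}\sim N(\mu_h,\sigma_h^2)$, as in Section 3.2 of ZCO. Put $\theta_h=|\mu_h|$, and assume $\sum_{h\in H}\sqrt n\,\lambda/\theta_h\to0$.

A normal density at distance $d$ from its mean is at most $1/(2d)$, whatever its variance. Hence $\Pr(\hat\theta_h<x)\le2x/\theta_h$ for $0<x<\theta_h/2$, and the same bound is trivial for larger $x$. Therefore

$$E\min(1,nA^2)\le\sum_{h\in H}\int_0^12t\,\Pr\!\left(\hat\theta_h<\frac{\sqrt n\,\lambda}t\right)dt\le4\sum_{h\in H}\frac{\sqrt n\,\lambda}{\theta_h}\to0 .$$

So $A=o_p(n^{-1/2})$, which is the only consequence of (a2) used in the proof of Theorem 1. $\square$
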